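\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Ebb{\mathbb{E}}
\def\Rbb{\mathbb{R}}
\def\Law{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of convergence for the
Schr{\"o}dinger-F{\"o}llmer sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Endo and Nakano that the
Euler-Maruyama scheme for the Schr{\"o}dinger-F{\"o}llmer diffusion converges
to its target distribution. The proof needs only Jensen's inequality,
integration by parts and dominated convergence, and it gives convergence in
total variation. With one further estimate, the same argument applies to
every target that has a density.
\end{abstract}

\section{Introduction}\label{sec:1}

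The Schr{\"o}dinger-F{\"o}llmer diffusion of a probability measure $\mu$ on
$\Rbb^d$ with density $\rho$ is governed by the equation
\begin{equation}
\label{SFD}
 dX_t=b(t,X_t)\,dt+dB_t,\quad 0\le t\le T,\qquad X_0=0,
\end{equation}
where $B$ is a standard Brownian motion in $\Rbb^d$. Writing
$G_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/(2t)}$, and $Z$ for a standard normal vector,
the drift is given by
\[
 \varphi=\frac{\rho}{G_T},\qquad
 h(t,x)=\Ebb\,\varphi(x+\sqrt{T-t}\,Z),\qquad b=\nabla\log h.
\]
The equation goes back to a question of Schr{\"o}dinger \cite{Sch}.
F{\"o}llmer \cite{Fol} showed, under a finite entropy condition, that the law
of $X$ is the closest to Wiener measure in relative entropy among the path
laws leading from $\delta_0$ to $\mu$. Since $X_T$ has law $\mu$, a time
discretization of \eqref{SFD} can serve as a sampler. Huang et al.~\cite{Hua}
analyzed this sampler for Lipschitz drifts.

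Endo and Nakano \cite{EN} proved that it converges whenever $\log\varphi$ is
Lipschitz. Their proof relies on F{\"o}llmer's theorem, two Girsanov
transformations, uniqueness in law for \eqref{SFD}, and the
Burkholder-Davis-Gundy and Doob inequalities. The simplest earlier proof we
know is that of Kaneko and Nakano \cite{KN}. They apply Girsanov's theorem to
the diffusion and to the scheme, compute the relative entropy of the two path
laws, bound it by showing that the drift is a martingale, and finish with the
data processing and Pinsker inequalities. This also gives the rate $n^{-1/2}$
under a Fisher information condition; we do not consider rates here. Related
entropy bounds are surveyed by Koike \cite{Koi}. For a similar scheme with a
smoothed target, Reeves and Pfister \cite{RP} compute the entropy in discrete
time, using identities from information theory.

Our aim is to prove the theorems of \cite{EN} without stochastic calculus,
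martingales or entropy, and without solving \eqref{SFD}. The density $q_n$ of
the output has the same mass as $\rho$, so it suffices to bound $q_n$ from
below. Jensen's inequality bounds $\log(q_n(y)/G_T(y))$ below by an ordinary
Riemann sum, and the corresponding integral is exactly $\log\varphi(y)$.

These ingredients are known separately. The reduction to a lower bound is
Scheff{\'e}'s argument \cite{Sche}. Inequality \eqref{eq:jensen} below is an
instance of the variational bound used to train diffusion models
\cite{SD,Ho}, whose continuous-time limit was studied by Kingma et
al.~\cite{Kin}. Identity \eqref{eq:deriv} is a form of the pointwise denoising
relation of Kong, Brekelmans and Ver Steeg \cite{Kon}. Our contribution is to
combine them into a convergence proof, and to show that this proof extends to
arbitrary densities. All three ingredients are proved below.

\section{Main results}

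Put $\eta=T/n$ and $t_i=i\eta$, and let $Z_1,\dots,Z_n$ be independent copies
of $Z$. The Euler-Maruyama scheme is
\begin{equation}
\label{sampler}
 Y_0=0,\qquad Y_{i+1}=Y_i+\eta\,b(t_i,Y_i)+\sqrt{\eta}\,Z_{i+1},
 \quad 0\le i<n.
\end{equation}
We write $\Law(Y_n)$ for the law of $Y_n$ and
$\delta(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ for the total variation distance.
The main theorem of \cite{EN} has two hypotheses.
\begin{enumerate}
\item[(A1)] $\rho>0$ and $\int\rho(y)(|y|^2+\log\rho(y))\,dy<\infty$.
\item[(A2)] $\log\varphi$ is Lipschitz on $\Rbb^d$, with constant $L$, say.
\end{enumerate}

\begin{thm}
\label{thm:1}
If $(A2)$ holds, then $\delta(\Law(Y_n),\mu)\to0$ as $n\to\infty$.
In particular, $\Law(Y_n)$ converges weakly to $\mu$.
\end{thm}

\begin{rem}
This contains \cite[Theorem 2.1]{EN}, as well as the total variation
convergence obtained in its proof. Condition (A1) follows from (A2) and will
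not be used.
\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:1}$]
Step (i). We first record the properties of $F=\log h$. By (A2),
\[
 e^{-L|z|}\varphi(x)\le\varphi(x+z)\le e^{L|z|}\varphi(x).
\]
Hence $h$ is positive and continuous on $[0,T]\times\Rbb^d$, and
$h(t,x+z)\le e^{L|z|}h(t,x)$, so each $F(t,\cdot)$ is $L$-Lipschitz. For $t<T$
we may differentiate $h(t,\cdot)=\varphi*G_{T-t}$ on the Gaussian factor. This
gives $\partial_th+\frac12\Delta h=0$, and therefore
\begin{equation}
\label{eq:pde}
 |b|\le L,\qquad \partial_tF+\tfrac12\Delta F=-\tfrac12|b|^2
 \qquad\text{on }[0,T)\times\Rbb^d.
\end{equation}
On a strip $[0,T']\times\Rbb^d$ with $T'<T$, the same bounds on $\varphi$ show
that $h(t,x)\ge c\,\varphi(x)$ for some $c>0$ and that each derivative of $h$
is $O(\varphi(x))$. So each derivative of $F$ is bounded there.

Step (ii). We bound the density $q_n$ of $Y_n$ from below at a fixed point
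$y$. With $x_0=0$, the density of $(Y_1,\dots,Y_n)$ is
\begin{equation}
\label{eq:joint}
 \prod_{i<n}G_\eta\bigl(x_{i+1}-x_i-\eta\,b(t_i,x_i)\bigr)
 =e^{S_n(x_1,\dots,x_n)}\prod_{i<n}G_\eta(x_{i+1}-x_i),
\end{equation}
where, by expanding the squares,
\[
 S_n=\sum_{i<n}\Bigl(b(t_i,x_i)\cdot(x_{i+1}-x_i)
 -\frac{\eta}{2}|b(t_i,x_i)|^2\Bigr).
\]
Let $\xi_t=B_t+\frac tT(y-B_T)$ be the Brownian bridge from $0$ to $y$. When
$x_n=y$, the last product in \eqref{eq:joint} is $G_T(y)$ times the density of
$(\xi_{t_1},\dots,\xi_{t_{n-1}})$. Thus
$q_n(y)=G_T(y)\,\Ebb\exp S_n(\xi_{t_1},\dots,\xi_{t_n})$. The conditional mean
of the bridge moves linearly towards $y$:
\[
 \Ebb[\xi_{t_{i+1}}-\xi_{t_i}\mid\xi_{t_i}]=\eta\,v(t_i,\xi_{t_i}),
 \qquad v(t,x):=\frac{y-x}{T-t}.
\]
Jensen's inequality now gives
\begin{equation}
\label{eq:jensen}
 q_n(y)\ge G_T(y)\exp\Bigl(\eta\sum_{i<n}g(t_i)\Bigr),\qquad
 g(t):=\Ebb\bigl[(b\cdot v-\tfrac12|b|^2)(t,\xi_t)\bigr].
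\end{equation}

Step (iii). We show that $\Phi(t)=\Ebb F(t,\xi_t)$ is a primitive of $g$. For
$0<t<T$, the vector $\xi_t$ has the Gaussian density
$k(t,x)=G_t(x)G_{T-t}(y-x)/G_T(y)$. The heat equation for $G$ and the product
rule give $\partial_tk=\frac12\Delta k-\operatorname{div}(kv)$. By Step (i) we
may differentiate $\Phi=\int Fk\,dx$ under the integral and integrate by
parts. Using \eqref{eq:pde}, we get
\begin{equation}
\label{eq:deriv}
 \Phi'(t)=\int_{\Rbb^d}\bigl(\partial_tF+\tfrac12\Delta F+b\cdot v\bigr)k\,dx
 =g(t).
\end{equation}
Since $F$ is continuous with linear growth, $\Phi$ is continuous on $[0,T]$.
Its end values are $\Phi(0)=\log\int\rho=0$ and $\Phi(T)=\log\varphi(y)$.

Step (iv). The function $g$ is continuous on $[0,T)$. From $|b|\le L$ and
$\Ebb|v(t,\xi_t)|^2\le|y|^2/T^2+d/(T-t)$ we obtain
$|g(t)|\le C_y(T-t)^{-1/2}$. This bound is integrable and increasing, so it
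also dominates the step function equal to $g(t_i)$ on $[t_i,t_{i+1})$. Hence
\[
 \eta\sum_{i<n}g(t_i)\longrightarrow\int_0^Tg(t)\,dt=\log\varphi(y),
\]
and \eqref{eq:jensen} yields $\liminf_nq_n(y)\ge G_T(y)\varphi(y)=\rho(y)$. As
$y$ was arbitrary and $(\rho-q_n)_+\le\rho$, dominated convergence gives
\begin{equation}
\label{eq:scheffe}
 \delta(\Law(Y_n),\mu)=\int_{\Rbb^d}(\rho-q_n)_+\,dy\longrightarrow0.
\end{equation}
This proves the theorem.
\end{proof}

\begin{rem}
A reader willing to use It{\^o}'s formula can dispense with the bridge and
finish directly from \eqref{eq:joint}. Put $U_n=S_n(B_{t_1},\dots,B_{t_n})$.
Then $\mathbb{P}(Y_n\in A)=\Ebb[e^{U_n}1_A(B_T)]$, while
$\mu(A)=\Ebb[\varphi(B_T)1_A(B_T)]$. Since $b$ is bounded and continuous on
$[0,T)\times\Rbb^d$, we have in $L^2$
\[
 U_n\longrightarrow\int_0^Tb(t,B_t)\cdot dB_t-\frac12\int_0^T|b(t,B_t)|^2dt
 =\log\varphi(B_T).
\]
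The equality follows from \eqref{eq:pde} and It{\^o}'s formula for $F(t,B_t)$,
on letting $t\uparrow T$. By dominated convergence,
$\delta(\Law(Y_n),\mu)\le\Ebb(\varphi(B_T)-e^{U_n})_+\to0$.
\end{rem}

We turn to densities that may vanish. For $0<\varepsilon<1$, Endo and Nakano
replace $\mu$ by the law $\mu_\varepsilon$ with density
$(1-\varepsilon)\rho+\varepsilon G_T$, so that $\varphi$ becomes
$\varphi_\varepsilon=(1-\varepsilon)\varphi+\varepsilon$. Let $Y_n^\varepsilon$
be the output of \eqref{sampler} for this target. Their second theorem
\cite[Theorem 2.5]{EN} assumes the following.
\begin{enumerate}
\item[(A3)] $\int\rho(y)(|y|^2+\log\rho(y))\,dy<\infty$, where $0\log0=0$.
\item[(A4)] For some $C_1>0$ and all $x,y\in\Rbb^d$,
\[
 |\varphi(x)-\varphi(y)|\le C_1(1+\varphi(x)+\varphi(y))|x-y|.
\]
\end{enumerate}
That theorem is a consequence of Theorem \ref{thm:1}, and (A3) is not needed.

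\begin{thm}
\label{thm:2}
If $(A4)$ holds, then
$\lim_{\varepsilon\to0}\lim_{n\to\infty}\delta(\Law(Y_n^\varepsilon),\mu)=0$.
\end{thm}

\begin{proof}
Put $c=C_1(1+1/(2\varepsilon))$. Since $\varphi_\varepsilon\ge\varepsilon$ and
$\varphi_\varepsilon\ge(1-\varepsilon)\varphi$, condition (A4) gives
\[
 |\varphi_\varepsilon(x)-\varphi_\varepsilon(y)|
 \le c\,(\varphi_\varepsilon(x)+\varphi_\varepsilon(y))|x-y|.
\]
Apply this to each of $m>c|x-y|$ equal pieces of the segment from $x$ to $y$:
\[
 \frac{\varphi_\varepsilon(x)}{\varphi_\varepsilon(y)}
 \le\Bigl(\frac{1+c|x-y|/m}{1-c|x-y|/m}\Bigr)^m
 \longrightarrow e^{2c|x-y|}\qquad(m\to\infty).
\]
Thus $\mu_\varepsilon$ satisfies (A2). By Theorem \ref{thm:1}, the inner limit
exists and equals $\delta(\mu_\varepsilon,\mu)\le\varepsilon$.
\end{proof}

Both theorems of \cite{EN} are now proved. The rest of the paper is a
supplement, showing that the conditions (A1)--(A4) and the regularization can
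all be dropped. For any density $\rho$, the function $h$ is finite, positive
and smooth on $(0,T)\times\Rbb^d$, because $G_{T-t}(z-x)/G_T(z)$ has Gaussian
decay in $z$. At time $0$ the scheme uses only the vector $b(0,0)$. We give it
an arbitrary fixed value; the natural one is $T^{-1}\int z\,\mu(dz)$, if this
exists.

\begin{thm}
\label{thm:3}
For every probability density $\rho$ on $\Rbb^d$, the scheme \eqref{sampler}
satisfies $\delta(\Law(Y_n),\mu)\to0$ as $n\to\infty$.
\end{thm}

\begin{rem}
Since $Y_n$ has a density, absolute continuity of $\mu$ is also necessary. The
theorem covers, for instance, the uniform law on $[0,1]$, which violates (A4)
and has infinite Fisher information even after regularization
\cite[Section 4]{KN}.
\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:3}$]
By scaling we may take $T=1$. In view of \eqref{eq:scheffe}, it suffices to
prove $\liminf_nq_n(y)\ge\rho(y)$ when $y$ is a Lebesgue point of $\rho$ with
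$\rho(y)>0$. Fix such a $y$, and define $\xi,v,g,\Phi$ as before. Constants $C$
depend only on $d$, $\rho$ and $y$. We use the standard fact
\cite[Theorem 8.15]{Folland} that
$\lambda^d\int\psi(\lambda(z-y))\,\mu(dz)\to\rho(y)\int\psi$ as
$\lambda\to\infty$ if $\psi$ is continuous and $\psi(w)=O(|w|^{-d-1})$ at
infinity.

Step (i). We prove a moment bound that takes the place of $|b|\le L$. For
$\lambda>0$ and $\zeta\in\Rbb^d$, put
\[
 w=\lambda(z-y),\qquad
 K(\lambda,\zeta)=\int e^{\zeta\cdot w-|w|^2/2}\,\mu(dz),
\]
and let $\langle\cdot\rangle$ denote the average under
$K^{-1}e^{\zeta\cdot w-|w|^2/2}\mu(dz)$. Then
\begin{equation}
\label{eq:limits}
 \lim_{\lambda\to0}K=1,\qquad
 \lim_{\lambda\to\infty}\lambda^dK=(2\pi)^{d/2}e^{|\zeta|^2/2}\rho(y).
\end{equation}
In particular, $(1+\lambda^2)^{d/2}K(\lambda,0)$ lies between two positive
constants. The inequality $|\zeta\cdot w|\le|\zeta|^2+|w|^2/4$ gives
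\[
 e^{-|\zeta|^2}K(2\lambda,0)\le K(\lambda,\zeta)
 \le K(\lambda,\zeta)\langle e^{|w|^2/8}\rangle
 \le e^{|\zeta|^2}K(\lambda/2,0).
\]
Together with $|w|^4\le Ce^{|w|^2/64}$ and Jensen's inequality, this yields
\begin{equation}
\label{eq:moments}
\begin{gathered}
 \bigl|\log\bigl((1+\lambda^2)^{d/2}K\bigr)\bigr|\le C+|\zeta|^2,\\
 \langle|w|^4\rangle\le C\langle e^{|w|^2/8}\rangle^{1/8}
 \le Ce^{|\zeta|^2/4}.
\end{gathered}
\end{equation}
These bounds are uniform in $\lambda$ and have finite expectation when
$\zeta=Z$. They justify the limits, differentiations and integration by parts
in the next step.

Step (ii). For $0<t<1$, take $\lambda=\sqrt{t/(1-t)}$ and
$x=ty+\sqrt{t(1-t)}\,\zeta$, so that $x$ has the law of $\xi_t$ when $\zeta=Z$.
The identity $G_t(x)G_{1-t}(z-x)=G_1(z)G_{t(1-t)}(x-tz)$ gives
\begin{gather*}
 h(t,x)=(1+\lambda^2)^{d/2}K\,e^{|x|^2/(2t)-|\zeta|^2/2},\\
 b(t,x)=\frac{\langle z\rangle-x}{1-t}
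 =v(t,x)+\frac{\langle w\rangle}{\sqrt{t(1-t)}}.
\end{gather*}
Thus $b(t,\xi_t)$ is square integrable, and \eqref{eq:jensen} holds with the
same proof. Since $b\cdot v-\frac12|b|^2=\frac12|v|^2-\frac12|b-v|^2$, we find
\begin{align*}
 g(t)&=\frac{|y|^2}{2}+\frac{td}{2(1-t)}
        -\frac{\Ebb|\langle w\rangle|^2}{2t(1-t)},\\
 \Phi(t)&=\Ebb\log\bigl((1+\lambda^2)^{d/2}K(\lambda,Z)\bigr)
        +\frac t2(|y|^2-d).
\end{align*}
By \eqref{eq:limits} and \eqref{eq:moments}, $\Phi$ is continuous on $[0,1]$,
with $\Phi(0)=0$ and $\Phi(1)=\log\varphi(y)$. For
$D=\lambda\partial_\lambda=2t(1-t)\partial_t$ and $a=\zeta\cdot w-|w|^2$, we
have
\[
 D\log K=\langle a\rangle,\qquad
 D^2\log K=\langle a^2\rangle-\langle a\rangle^2+\langle a-|w|^2\rangle.
\]
By \eqref{eq:moments}, the expectations of both are bounded uniformly in $t$.
Gaussian integration by parts gives
$\Ebb[Z\cdot\langle w\rangle]=\Ebb[\langle|w|^2\rangle-|\langle w\rangle|^2]$,
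that is, $\Ebb\langle a\rangle=-\Ebb|\langle w\rangle|^2$. Differentiating
$\Phi$ and using $1+\lambda^2=1/(1-t)$, we conclude that
\begin{equation}
\label{eq:second}
 \Phi'(t)=g(t),\qquad |\Phi''(t)|\le\frac{C}{t^2(1-t)^2},\qquad 0<t<1.
\end{equation}

Step (iii). It remains to treat the Riemann sums. Let $\omega$ be the modulus
of continuity of $\Phi$, and put $r_i=\Phi(t_{i+1})-\Phi(t_i)-g(t_i)/n$. For
$0<\theta<1/2$ and $1\le i<n$, Taylor's formula on $[t_i,t_i+\theta/n]$ and
\eqref{eq:second} give
\[
 |g(t_i)|/n\le\omega(1/n)/\theta+C\theta.
\]
Since $\theta$ is arbitrary and $g(0)$ is a fixed number,
$\max_i|r_i|\to0$ as $n\to\infty$. For $1\le i\le n-2$, Taylor's formula on
$[t_i,t_{i+1}]$ gives $|r_i|\le C\min(i,n-1-i)^{-2}$. Hence, for every integer
$m\ge1$,
\[
 \Bigl|\log\varphi(y)-\frac1n\sum_{i<n}g(t_i)\Bigr|
 \le\sum_{i<n}|r_i|\le2m\max_i|r_i|+\frac Cm.
\]
Letting $n\to\infty$ and then $m\to\infty$ shows that the left side tends to
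zero. By \eqref{eq:jensen}, $\liminf_nq_n(y)\ge\rho(y)$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EN}
K.~Endo and Y.~Nakano.
Weak approximation of Schr{\"o}dinger-F{\"o}llmer diffusion.
arXiv:2403.03446, 2024.

\bibitem{Folland}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}.
Wiley, second edition, 1999.

\bibitem{Fol}
H.~F{\"o}llmer.
Random fields and diffusion processes.
In \emph{{\'E}cole d'{\'E}t{\'e} de Probabilit{\'e}s de Saint-Flour XV--XVII,
1985--87}, pages 101--203. Springer, 1988.

\bibitem{Ho}
J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{Hua}
J.~Huang, Y.~Jiao, L.~Kang, X.~Liao, J.~Liu, and Y.~Liu.
Schr{\"o}dinger-F{\"o}llmer sampler: sampling without ergodicity.
arXiv:2106.10880, 2021.

\bibitem{KN}
T.~Kaneko and Y.~Nakano.
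Total variation bounds for Schr{\"o}dinger-F{\"o}llmer sampling of
boundary-vanishing densities.
arXiv:2611.02542, 2026.

\bibitem{Kin}
D.~P. Kingma, T.~Salimans, B.~Poole, and J.~Ho.
Variational diffusion models.
arXiv:2107.00630, 2021.

\bibitem{Koi}
Y.~Koike.
Connections between the F{\"o}llmer process and the denoising diffusion
probabilistic model.
arXiv:2605.18040, 2026.

\bibitem{Kon}
X.~Kong, R.~Brekelmans, and G.~Ver Steeg.
Information-theoretic diffusion.
arXiv:2302.03792, 2023.

\bibitem{RP}
G.~Reeves and H.~D. Pfister.
Information-theoretic proofs for diffusion sampling.
arXiv:2502.02305, 2025.

\bibitem{Sche}
H.~Scheff{\'e}.
A useful convergence theorem for probability distributions.
\emph{Ann. Math. Statist.}, 18:434--438, 1947.

\bibitem{Sch}
E.~Schr{\"o}dinger.
{\"U}ber die Umkehrung der Naturgesetze.
\emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.}, pages 144--153, 1931.

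\bibitem{SD}
J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan, and S.~Ganguli.
Deep unsupervised learning using nonequilibrium thermodynamics.
In \emph{Proceedings of the 32nd International Conference on Machine
Learning}, 2015.

\end{thebibliography}

\end{document}
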